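# Learning to Share an Indivisible Resource From Merit Alone: Weighted Alpha-Fairness and Index Policies in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative Weight Update (MWU) is a weighted alpha-fair allocation in which each node's weight reflects its own past performance. Wang, Ye and Lui made this observation and asked for a counterpart for an indivisible resource, where a node is observed only while it holds the resource. The usual remedy divides observations by selection probabilities, so a node's weight comes to depend on its rivals. We study weights that depend only on a node's own observations, without probabilities or time stamps, under a fairness level that is fixed over a known horizon $T$. We first show that such weights can learn. An explicit rule for $N$ nodes has regret $O(T\log(N\log T)/\log T)$ against an adaptive adversary, even if the benchmark switches nodes $\sqrt T$ times. We then show that they cannot learn at any polynomial rate. For $N\ge3$, every such rule has regret $\Omega(T/\log^2T)$ against the best fixed node. The same holds for every index policy whose indices use only the node's own observations, even with shared randomness and an oblivious adversary. When the numbers of nodes and of benchmark switches are both at least $3\log_2T+3$, the lower bound rises to $\Omega(T/\log T)$. This matches our rule within a factor $O(\log\log T)$ for polylogarithmic $N$ and at most $\sqrt T$ switches.**

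***Index Terms*—Weighted alpha-fairness, indivisible resource, adversarial bandits, index policies, importance weighting.**

## I. Introduction

This paper asks whether a system can learn whom to serve when each node is judged only on its own record.

### A. Merit-Based Weights

Wang, Ye and Lui [1] read MWU as a weighted alpha-fair allocation [2] of selection probability. The weights exploit and the fairness level explores. Every positive probability vector is alpha-fair for some weights, so the force of this reading lies in where the weights come from. In MWU, the weight of a node is determined by that node's own performance.

The conclusion of [1] proposes extending the framework to an indivisible resource, such as one wireless channel or one display position. Only the current holder is then observed, which is the adversarial bandit problem [3].

The standard algorithm, EXP3, keeps the alpha-fair formula but gives up the meaning of the weights. It divides each observed cost by the node's selection probability. Two nodes with identical records can therefore have very different weights, because they faced different competition. Our first question is whether this can be avoided.

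*Question 1: Can weighted alpha-fair allocation of an indivisible resource have sub-linear regret against an adversary when each weight depends only on its owner's record?*

### B. Index Policies

The same restriction defines a classical family of schedulers. Each node has an index that changes only when the node is served, and the best index wins. The Gittins rule [4] has this form. So does MOSS [5], which attains the optimal regret $O(\sqrt{NT})$ in stochastic bandits with a known horizon. Alpha-fair lotteries with merit-based weights belong to this family too.

*Question 2: Can any policy in this family approach the $\sqrt T$ regret of EXP3 against an adversary?*

### C. Main Results & Key Contributions

The answer to Question 1 is yes, and the answer to Question 2 is no.

- *Merit Suffices for Learning:* We give a deterministic weight rule, the same for all nodes, with regret $O(T\log(N\log T)/\log T)$. This is sub-linear whenever $N=T^{o(1)}$. It holds for every fixed fairness level, against adaptive adversaries, and against benchmarks with up to $\sqrt T$ switches (Theorem 1).
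- *A Nearly Matching Bound:* With logarithmically many nodes and switches, every policy in the family has regret $\Omega(T/\log T)$ (Theorem 2).
- *No Polynomial Rate:* With three or more nodes and a fixed benchmark, every policy in the family has regret $\Omega(T/\log^2T)$ (Theorem 3).

Table I summarizes the bounds. For the fixed benchmark we do not determine the exact power of $\log T$.

**TABLE I. Minimax regret of merit-based rules for $3\le N\le(\log T)^{O(1)}$**

| Benchmark | Lower bound | Upper bound |
|---|---|---|
| Best fixed node | $\Omega(T/\log^2T)$ | $O(T\log\log T/\log T)$ |
| $S\le\sqrt T$ switches, with $N,S\ge3\log_2T+3$ | $\Omega(T/\log T)$ | $O(T\log\log T/\log T)$ |

Section II reviews earlier work and Section III gives the model. Sections IV and V prove the upper and lower bounds. Section VI concludes.

## II. Literature Review

### A. Fairness in Online Allocation

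The framework of [1] treats a divisible resource with full feedback. Under bandit feedback, fairness has been imposed as a minimum service rate [6], or as a ban on favoring a node with a lower mean reward [7]. Those conditions constrain the allocation. Ours constrains the evidence on which a weight may rest.

### B. Bandits With Restricted Updates

EXP3 has regret $O(\sqrt{NT\log N})$, and EXP3.S has regret $O(\sqrt{(S+1)NT\log(NT)})$ against $S$ switches [3]. Zimmert and Marinov [8] avoid importance-weighted estimates, but their updates still use the probability vector. Reinforcement rules based on a node's own payoffs have long been studied in games [9]. Boltzmann exploration on empirical means is known to be suboptimal in stochastic bandits [10].

The closest work is that of Gore and Kalyanakrishnan [11]. They study the limits of local indices that freeze while an arm is idle, and use frozen index sequences to compare a stochastic instance with its sub-instances. Regret of order $T/\mathrm{polylog}(T)$ also arises in the different problem of competing with stateful policies [12].

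### C. This Paper

To our knowledge, no sub-linear adversarial bound was known for this family, and neither was an obstruction to polynomial rates with a known horizon. We use three existing tools: virtual time from fair queueing [13], the monotone envelope of an index sequence [14], and the squared-distance analysis of projected gradient steps [15]. The new steps are a potential that compares adjacent levels of different nodes, and an encoding argument for the lower bounds.

## III. Understanding Merit-Based Allocation Through Index Policies

### A. Problem Setting

There are $N\ge2$ nodes and $T$ slots. In slot $t$, node $n$ has a *merit* $g_t[n]\in[0,1]$, which is one minus its cost in the notation of [1]. The resource goes to one node $n_t$, and only $g_t[n_t]$ is observed.

An *oblivious* adversary fixes all merits in advance. An *adaptive* adversary chooses $g_t$ after seeing the earlier slots, but before $n_t$ is drawn. The regret against $S$ switches is

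$$
Reg_T^S=\mathbb E\Big[\max_{i_1,\dots,i_T}\sum_{t=1}^T\big(g_t[i_t]-g_t[n_t]\big)\Big],\tag{1}
$$

where the maximum is over sequences that change node at most $S$ times. The case $S=0$ is the regret used in [1].

### B. Merit-Based Rules

The *record* of a node is the ordered list of merits observed in the slots that it has held. It contains no slot numbers and no selection probabilities.

**Definition 1 (Merit-Based Rule).** A merit-based rule fixes $\alpha\in(0,\infty)$ and gives each node a positive weight $w[n]$ that is a function of its record. In each slot, the holder is drawn from the weighted alpha-fair allocation of unit probability,

$$
x[n]=\frac{w[n]^{1/\alpha}}{\sum_j w[j]^{1/\alpha}}.\tag{2}
$$

**Definition 2 (Local Index Policy).** A local index policy gives each node a real index that is a function of its record. Each slot goes to the smallest index, with ties broken by the smallest label.

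In both definitions the functions are arbitrary. They may depend on $N$, $T$, the node's label, and a random seed $\xi$ shared by all nodes.

### C. Relation Between the Two Definitions

**Proposition 1.** *For every merit-based rule there is a local index policy with the same distribution of holders on every fixed merit sequence.*

*Proof.* Add independent unit exponentials $E_{n,j}$ to the seed. Let $w_{n,j}$ be the weight of node $n$ after its first $j$ observations. After $m$ observations, give it the index $\sum_{j=0}^m E_{n,j}/w_{n,j}^{1/\alpha}$.

View the indices as ringing times of clocks. By memorylessness, the remaining times after each ring are independent exponentials with the current rates $w[n]^{1/\alpha}$. The next clock to ring therefore has distribution (2). ∎

Now fix the seed and one run of a local index policy. Extend each node's final record arbitrarily to a list of length $T$, called its *tape*. *Service* $(n,m)$ is the $m$-th slot given to node $n$, whether or not it takes place. Let $I_{n,m}$ be the index computed from the first $m-1$ entries of the tape, and define

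$$
\mathrm{key}(n,m)=\Big(\max_{j\le m}I_{n,j},\ n,\ m\Big).\tag{3}
$$

Keys are ordered lexicographically. Given the seed, a node's keys depend only on its own tape.

**Proposition 2.** *Whenever a service takes place, its key is smaller than the key of every service that has not yet taken place.*

*Proof.* This is clear for two services of one node. Suppose that $(n,m)$ takes place while $(n',m')$ is outstanding, with $n'\ne n$. Let $j\le m$ attain the maximum in (3). When $(n,j)$ took place, node $n'$ was waiting for some service $j'\le m'$. Hence $(I_{n,j},n)<(I_{n',j'},n')$, which gives $\mathrm{key}(n,m)<\mathrm{key}(n',m')$. ∎

Thus, if a service with key $\theta$ takes place, the services before it are exactly those with keys below $\theta$.

## IV. Online Allocation From Merit Alone

### A. The Allocation Rule

Fix an integer $K\ge1$ and put

$$
\rho=NK,\qquad B=\rho^K,\qquad \kappa=\frac1{KB}.\tag{4}
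$$

*1) Credits:* Node $n$ keeps a credit $s[n,k]\in[0,1]$ for each level $k=0,\dots,K$. The credit rises when the observed merit exceeds $k/K$ and falls when the merit is below $k/K$.

*2) Weight:* Each level counts $\rho$ times as much as the level below it.

*3) Step Size:* A node divides its step by its own score. It needs no information about any other node.

> **Algorithm 1: Merit-Based Alpha-Fair Allocation**
>
> **Initialize** $s[n,0]=1$ and $s[n,k]=0$ for $k\ge1$, for every node $n$.
>
> **For** $t=1$ **to** $T$:
> 1. Each node has score $v[n]=\sum_{k=0}^K\rho^k s[n,k]$ and weight $w[n]=v[n]^\alpha$.
> 2. Draw the holder $n_t$ according to (2).
> 3. The holder $n=n_t$ observes $g=g_t[n]$ and sets, for every $k$,
> $$s[n,k]\leftarrow \mathrm{clip}_{[0,1]}\Big(s[n,k]+\frac{\kappa\,(g-k/K)}{v[n]}\Big).$$

The credits are functions of the node's record, so this is a merit-based rule. It uses no seed and no labels. Since $0\le g\le1$, we always have $s[n,0]=1$ and $s[n,K]=0$. Hence

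$$
1\le v[n]\le\sum_{k<K}\rho^k\le B.\tag{5}
$$

**Theorem 1.** *Let $T\ge N^{10}$, and let $K$ be the largest integer with $(NK)^{K+1}\le T^{1/5}$. For every $\alpha\in(0,\infty)$ and every adaptive adversary, Algorithm 1 satisfies the following with probability at least $1-1/T$. For every node $i$ and every interval $\mathcal I$ of slots,*

$$
\sum_{t\in\mathcal I}\big(g_t[i]-g_t[n_t]\big)\le\frac{3|\mathcal I|}{K}+T^{2/5}+6T^{1/5}\sqrt{|\mathcal I|\ln T}.\tag{6}
$$

*Consequently, for every $S\le\sqrt T$,*

$$
Reg_T^S=O\Big(\frac{T\log(N\log T)}{\log T}\Big).\tag{7}
$$

For $T<N^{10}$, the bound (7) holds trivially for any rule.

### B. Performance Analysis

Fix a benchmark node $i$. Let $V=\sum_n v[n]\ge N$, so that node $n$ is drawn with probability $v[n]/V$. We compare level $k$ of each rival with level $k+1$ of node $i$:

$$
d_{n,k}=s[n,k]-s[i,k+1],\qquad
\Phi=\frac1{2\kappa}\sum_{n\ne i}\sum_{k<K}\rho^k d_{n,k}^2.\tag{8}
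$$

By (4) and (5), $0\le\Phi\le NKB^2/2$. In Steps 1 and 2 we consider one slot. Expectations are conditional on the past and on the current merits $g$, and a prime denotes a value after the slot. Put

$$
y_n=g[i]-g[n]-1/K\le1.
$$

**Step 1: Drift of the potential.** Fix $n\ne i$ and $k<K$. Let $a=g[n]-k/K$ and $b=g[i]-(k+1)/K$. Then $|a|,|b|\le1$ and $b-a=y_n$.

Clipping cannot increase the distance to a point of $[0,1]$. Writing $d=d_{n,k}$, there are three cases:

- If $n$ is drawn, then $d'^2\le(d+\kappa a/v[n])^2$.
- If $i$ is drawn, then $d'^2\le(d-\kappa b/v[i])^2$.
- Otherwise $d'=d$.

The scores in the selection probabilities cancel those in the linear terms. Since all scores are at least one,

$$
\mathbb E[d'^2-d^2]\le\frac{-2\kappa\,d\,y_n+2\kappa^2}{V}.
$$

Sum this over $n$ and $k$ with the coefficients in (8). As $\kappa NB/V\le1/K$, we obtain

$$
\mathbb E[\Phi'-\Phi]\le-\frac1V\sum_{n\ne i}\sum_{k<K}\rho^k d_{n,k}\,y_n+\frac1K.\tag{9}
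$$

**Step 2: Regret in one slot.** We have

$$
\mathbb E\big[g[i]-g[n_t]\big]=\frac1V\sum_{n\ne i}\sum_{k<K}\rho^k s[n,k]\,\big(g[i]-g[n]\big).
$$

Split each term using the identity

$$
s[n,k]\big(g[i]-g[n]\big)=\frac{s[n,k]}K+d_{n,k}\,y_n+s[i,k+1]\,y_n.
$$

The first terms contribute at most $1/K$ in total. The second terms are cancelled by (9). The third terms contribute at most

$$
\frac NV\sum_{k<K}\rho^k s[i,k+1]\le\frac{N\,v[i]}{\rho V}\le\frac1K.
$$

Therefore the variable $X_t=g_t[i]-g_t[n_t]+\Phi_{t+1}-\Phi_t$ has conditional mean at most $3/K$.

**Step 3: Concentration.** Each $d_{n,k}$ lies in $[-1,1]$ and moves by at most $\kappa$ in a slot. Thus $|\Phi'-\Phi|\le NB$ and $|X_t|\le2NB$. The Azuma–Hoeffding inequality gives

$$
\Pr\Big[\sum_{t\in\mathcal I}X_t>\frac{3|\mathcal I|}K+u\Big]\le\exp\Big(-\frac{u^2}{8N^2B^2|\mathcal I|}\Big).
$$

Take $u=6NB\sqrt{|\mathcal I|\ln T}$ and a union bound over at most $NT^2\le T^3$ pairs $(i,\mathcal I)$. The potential telescopes over $\mathcal I$. Our choice of $K$ gives $NB\le T^{1/5}$ and $\Phi\le T^{2/5}$, which proves (6).

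A benchmark with $S\le\sqrt T$ switches consists of at most $2\sqrt T$ intervals. Summing (6) over them and applying the Cauchy–Schwarz inequality yields

$$
Reg_T^S\le 3T/K+O\big(T^{19/20}\sqrt{\log T}\big).
$$

Finally, $K+1\le\log_2T$, and maximality gives $(N(K+1))^{K+2}>T^{1/5}$. Hence

$$
3K\ge K+2>\frac{\ln T}{5\ln(N\log_2T)},
$$

and (7) follows. ∎

**Remark 1.** No node estimates its cumulative merit. In expectation and before clipping, every node advances its credits at the same unknown speed $\kappa/V$. The potential (8) needs only that this speed is common to all nodes.

## V. Limits of Online Allocation From Merit Alone

Throughout this section, $T$ exceeds an absolute constant and

$$
J=\lceil3\log_2T\rceil.
$$

By Proposition 1, both theorems below apply to all merit-based rules.

**Theorem 2.** *If $N\ge J+2$ and $S\ge J$, every local index policy has $Reg_T^S\ge2^{-15}\,T/J$ on some fixed merit sequence.*

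**Theorem 3.** *If $N\ge3$, every local index policy has $Reg_T^0\ge2^{-15}\,T/J^2$ on some fixed merit sequence.*

The idea is as follows. An overtaken node cannot see that it has been overtaken, so its keys stay where they are. To keep it out, the rest of the run must fit into a short stretch of its key sequence. Any later key then reveals when the overtaking happened. But a node whose merit is always zero must still be tried, and it has only $T$ possible keys. These cannot encode $J$ independent bits.

### A. Phases, the Probe, and Decoding

Let $b\in\{0,1\}^J$ be uniform and independent of the seed. Put

$$
L=\Big\lfloor\frac T{32J}\Big\rfloor,\qquad \Delta=\frac1{2J+2},\qquad T_0=\lfloor T/2\rfloor.
$$

Then

$$
\Delta\ge\frac1{4J},\qquad \Delta L\ge\frac T{256J^2}.\tag{10}
$$

Phase $k\le J$ starts in slot $t_k$ and has length $\ell_k=(1+b_k)L$, where $t_1=1$ and $t_{k+1}=t_k+\ell_k$. Phase $J+1$ lasts from $t_{J+1}$ to $T$. Note that $t_{J+1}-1\le T/16$, and that $t_k$ depends only on $b_1,\dots,b_{k-1}$.

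Phase $k$ has *level* $k\Delta\le1/2$. Node $N$, the *probe*, has merit zero throughout.

**Lemma 1.** *Suppose that a policy has $Reg_T^0\le T/100$ on every fixed sequence. Fix $b$ and a sequence with all merits at most $1/2$ and all probe merits zero. With probability at least $1/2$, the probe is served in a slot of $[t_{J+1},T_0]$.*

*Proof.* Let $p$ be the probability that it is not. Change the probe's merit to one from slot $t_{J+1}$ on. The holders are unchanged up to the probe's next service.

Measure regret against the probe on the new sequence. The slots before $t_{J+1}$ contribute at least $-T/32$. Each later slot contributes at least zero, and at least $1/2$ if the probe is not served. So the expected regret is at least $p(7T/16-1)/2-T/32$. This exceeds $T/100$ if $p>1/2$. ∎

When the event of Lemma 1 occurs, let $(N,m)$ be the probe's first service in that interval. Otherwise set $m=1$. The probe's tape is all zeros, so the key $\theta=\mathrm{key}(N,m)$ is determined by $\xi$ and $m$.

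A *decoder* guesses each bit $b_k$ from $\xi$, $m$ and the true earlier bits $b_1,\dots,b_{k-1}$.

**Lemma 2.** *Every decoder makes at most $J/8$ errors with probability at most $T^{-1/3}$.*

*Proof.* Fix $\xi$. The number $m$ and the set of wrong guesses determine $b$, one bit at a time. There are at most $T$ values of $m$. There are at most $2^{H(1/8)J}\le2^{0.55J}$ sets of size at most $J/8$, where $H$ is the binary entropy. The probability is thus at most $T\,2^{-0.45J}\le T^{-1/3}$. ∎

### B. Switching Benchmark: Proof of Theorem 2

Suppose that $Reg_T^S\le R=2^{-15}T/J$ on every fixed sequence. Since $Reg_T^0\le Reg_T^S$, Lemma 1 applies.

**Step 1: The sequence.** For $k=1,\dots,J+1$, node $k$ has merit zero before $t_k$ and merit $k\Delta$ from $t_k$ to the end. All other nodes have merit zero.

The benchmark uses node $k$ in phase $k$, and so switches $J$ times. Let $M$ count the slots in which the holder differs from the benchmark. Each such slot loses at least $\Delta$, and the other slots lose nothing. Hence $\mathbb E[M]\le R/\Delta$.

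**Step 2: The decoder.** Given $\xi$ and $b_1,\dots,b_{k-1}$, simulate the slots before $t_k$. This determines the tape of node $k$: a known number of zeros, followed by $k\Delta$ repeated. Let $Y_k$ count the services on the nonzero part of this tape with keys below $\theta$. Guess $b_k=1$ exactly when $Y_k\ge3L/2$.

**Step 3: Its errors.** Assume the event of Lemma 1. By Proposition 2, $Y_k$ is the number of slots that node $k$ actually holds from $t_k$ until the probe's service. Thus $|Y_k-\ell_k|$ is at most the number of phase-$k$ slots withheld from node $k$ plus the number of later slots given to it. Summing gives

$$
\sum_{k\le J}|Y_k-\ell_k|\le2M.
$$

A wrong guess requires $|Y_k-\ell_k|\ge L/2$, so there are at most $4M/L$ errors. By Markov's inequality and (10),

$$
\Pr\Big[\frac{4M}L>\frac J8\Big]\le\frac{32R}{\Delta LJ}\le\frac{2^{13}RJ}{T}=\frac14.
$$

The decoder therefore makes at most $J/8$ errors with probability at least $1/2-1/4$. This contradicts Lemma 2. ∎

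### C. Fixed Benchmark: Proof of Theorem 3

A fixed benchmark cannot follow a succession of leaders. We instead raise two nodes together, and use the regret guarantee on the sequences in which only one of them is raised.

Suppose that $Reg_T^0\le R=2^{-15}T/J^2$ on every fixed sequence.

**Step 1: The sequence and its truncations.** Nodes 1 and 2 both have merit $k\Delta$ in phase $k$. All other nodes have merit zero.

Let $P_k$ be the run, with the same seed, on the sequence in which phase $k$ continues to slot $T$. Then $P_{J+1}$ is the actual run. The run $P_k$ depends only on $\xi$ and $b_1,\dots,b_{k-1}$. For $k\le J$, it agrees with all later runs $P_{k'}$ before slot $t_{k+1}$. Extend the tapes of $P_k$ by $k\Delta$ for nodes 1 and 2, and by zero for the others.

Let $\theta_k$ be the key of the service in slot $T_0$ of $P_k$. For $k\le J$, let $Z_k$ count the services of $P_k$ in slots $t\ge t_{k+1}$ whose keys are at most $\theta_{k+1}$.

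**Step 2: The counts $Z_k$ are small.** We claim that

$$
\mathbb E\big[\min(Z_k,T/2)\big]\le2R/\Delta.\tag{11}
$$

For $i\in\{1,2\}$, take the merit sequence of $P_k$ and raise only node $i$ to $(k+1)\Delta$ from slot $t_{k+1}$ on. Call the resulting run $Q_i$. In $Q_i$, node $i$ has its tape from $P_{k+1}$, and every other node has its tape from $P_k$.

Let $M_i$ count the slots $t\ge t_{k+1}$ of $Q_i$ not given to node $i$. Node $i$ is a best node in every slot, and leads by at least $\Delta$ from $t_{k+1}$ on. Hence $\mathbb E[M_i]\le R/\Delta$.

Among the services counted by $Z_k$, let $Z_{k,i}$ count those of nodes other than $i$. There are two cases.

- If $Q_i$ performs all of these services, then $M_i\ge Z_{k,i}$.
- Otherwise, Proposition 2 shows that every service performed in $Q_i$ has key below $\theta_{k+1}$. All services of node $i$ with such keys occur in $P_{k+1}$ by slot $T_0$. So node $i$ holds at most $T_0-t_{k+1}+1$ of the slots $t\ge t_{k+1}$ in $Q_i$. Hence $M_i\ge T-T_0\ge T/2$.

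Since $Z_k\le Z_{k,1}+Z_{k,2}$, we get $\min(Z_k,T/2)\le M_1+M_2$. This proves (11).

**Step 3: The keys are nested.** If $Z_k<T/4$, then fewer than $T/16+T/4<T_0$ slots of $P_k$ have keys at most $\theta_{k+1}$. Hence $\theta_{k+1}<\theta_k$.

Let $\mathcal E$ be the event that all $Z_k<T/4$ and that the event of Lemma 1 occurs in $P_{J+1}$. On $\mathcal E$,

$$
\theta\le\theta_{J+1}<\theta_J<\dots<\theta_1.\tag{12}
$$

By Lemma 1, (10), (11) and a union bound,

$$
\Pr[\mathcal E]\ge\frac12-\frac{8JR}{\Delta T}\ge\frac12-2^{-10}.
$$

**Step 4: The decoder.** Given $\xi$ and $b_1,\dots,b_{k-1}$, simulate $P_k$. Let $Y_k$ count its slots $t\ge t_k$ with keys below $\theta$. Guess $b_k=1$ exactly when $Y_k\ge2L$.

Assume $\mathcal E$. The first $\ell_k$ slots from $t_k$ on are shared with the actual run and precede the probe's service. Hence $Y_k\ge\ell_k$. By (12), every further slot counted by $Y_k$ is also counted by $Z_k$. Therefore

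$$
\ell_k\le Y_k\le\ell_k+Z_k,
$$

and the guess is correct unless $Z_k\ge L$.

By (10) and (11),

$$
\Pr[Z_k\ge L]\le\frac{2R}{\Delta L}\le2^{-6}.
$$

Markov's inequality shows that more than $J/8$ indices have $Z_k\ge L$ with probability at most $1/8$. So the decoder makes at most $J/8$ errors with probability at least $1/2-2^{-10}-1/8>1/4$. This contradicts Lemma 2. ∎

**Remark 2.** The hard sequences are noiseless and nondecreasing, and they change only $O(\log T)$ times. The obstacle is therefore not estimation error. It is that a node cannot tell what happened while it waited.

**Remark 3.** The lower bounds rely on Definitions 1 and 2. They do not cover a fairness level that varies with the slot number, forced exploration by the scheduler, or records with time stamps. In particular, suppose that the holder is told its own selection probability. The loss-based form of EXP3 is then an alpha-fair lottery in which only the holder updates its weight, and its regret against an oblivious adversary is $O(\sqrt{NT\log N})$ [16]. Withholding that one number raises the optimal regret to $T/(\log T)^{\Theta(1)}$ for every fixed $N\ge3$.

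## VI. Conclusion and Future Work

Weighted alpha-fairness can learn to allocate an indivisible resource against an adversary using only each node's own record. With three or more nodes, neither it nor any local index policy can do so at a polynomial rate. For the switching benchmarks of Table I, the optimal regret is $T/\log T$ up to a factor $O(\log\log T)$.

Three questions remain open. The first is the exact power of $\log T$ for a fixed benchmark, which we place between one and two. The second is the case $N=2$, where our argument has no spare node to use as a probe. The third is whether the factor $\log N$ in Theorem 1 is needed.
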